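# Sharp Sample Thresholds for Robust Fourier and Polynomial Curve Fitting with a Growing Approximation Factor

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study the recovery of a bounded degree-$d$ polynomial from samples that have error at most $\delta$, except that each sample independently becomes an arbitrary outlier with probability $\rho$. The goal is uniform error $C\delta$. Guruswami and Zuckerman achieved $C=O(\delta^{-0.01})$ for $\rho=O(1/\log d)$, in a restricted range of $\delta$. Kane, Karmalkar and Price achieved constant $C$ for every $\rho<1/2$, using $O(d\log d)$ Chebyshev samples or $O(d^2)$ uniform samples.**

**For every fixed $0<\rho<1/2$ and every factor $C\to\infty$ with $C\le d^{O(1)}$, we find the sample threshold $N^*$, including its leading constant.**

1. **On the circle, with random or equally spaced points, $N^*=\pi d\ln d/(J\ln C)$ for an explicit integral $J=\Theta(1)$. For Chebyshev sampling on $[-1,1]$ it is half of this.**
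2. **On $[-1,1]$, with uniform or equally spaced points, $N^*=d^2/(2(1-2\rho)\ln C)$.**

**For each fixed $\epsilon>0$, a polynomial-time algorithm succeeds with high probability from $(1+\epsilon)N^*$ samples. Provided $C\delta\le1/\ln^2 d$, no algorithm succeeds with probability above $1/2+o(1)$ from $(1-\epsilon)N^*$ samples.**

***Index Terms*—Polynomial regression; Outliers; Sharp thresholds; Potential theory.**

## I. Introduction

A curve fitting algorithm typically faces two kinds of error: most measurements are slightly wrong, and some are meaningless. Arora and Khot [AK03] proposed a model with both kinds, and Guruswami and Zuckerman [GZ16] extended it to Fourier polynomials. The domain is the circle $\mathbb T=\mathbb R/2\pi\mathbb Z$ or the interval $[-1,1]$. The unknown $p$ is, respectively, a real trigonometric or algebraic polynomial of degree at most $d$, with $\|p\|_\infty\le1$.

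**Input:** Pairs $(a_i,y_i)$ for $i=1,\dots,N$. Each index is marked an *outlier* with probability $\rho$, independently of the other marks and of the locations. An adversary who sees everything then picks $y_i\in[-1,1]$, subject to $|y_i-p(a_i)|\le\delta$ at the unmarked indices (the *inliers*).

**Output:** A polynomial $q$ of degree at most $d$ with $\|p-q\|_\infty\le C\delta$.

Recovery is impossible for $\rho\ge1/2$ [AK03]. The main theorem of [GZ16] gives error $O(\delta^{0.99})$ in polynomial time in two regimes: $\rho\lesssim1/\log d$ with $\delta\ge(\log d)^{-c}$, and $\rho\lesssim\log\log d/\log^2d$ with $\delta\ge d^{-c}$. It uses $O(d\log^2d\,\log(1/\delta)/\log\log d)$ equally spaced points on the circle.

The closest later work is by Kane, Karmalkar and Price [KKP17]. On the interval they achieve any constant $C>2$ for any fixed $\rho<1/2$, from $O(d\log d)$ Chebyshev samples or $O(d^2)$ uniform samples. They also prove these orders necessary for constant $C$. Multivariate extensions appear in [ABB+24].

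The guarantee of [GZ16] corresponds to $C=\delta^{-0.01}$, which is not constant, so those lower bounds leave its cost open. The analysis in [KKP17] needs an inlier majority in each of $\Omega(d)$ intervals, and this fails with $o(d\log d)$ samples. We show that fewer samples suffice as soon as $C\to\infty$, and we determine how many.

Let $v_0=\frac12\ln\frac{1-\rho}{\rho}$. For $0\le v\le v_0$ define

$$b_{\rm reg}(v)=\tanh(v_0-v),\qquad b_{\rm rand}(v)=\frac{\sinh(v_0-v)}{\cosh v_0}.$$

The first is for regularly spaced points and the second for random points. With the appropriate choice of $b$, put

$$J(\kappa)=\int_0^{v_0}\frac{b(v)}{\cosh(\kappa v)}\,dv. \tag{1}$$

In both theorems below, $\rho\in(0,1/2)$ is fixed, $C\to\infty$, $C\le d^{O(1)}$, and $\kappa=\ln C/\ln d$.

**Theorem 1.** *(Informal for $\mathbb T$) For equally spaced or uniformly random points, let*

$$N^*=\frac{\pi d}{\kappa J(\kappa)}.$$

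*For each fixed $\epsilon>0$, error $C\delta$ is achievable in polynomial time from $(1+\epsilon)N^*$ samples. If $C\delta\le1/\ln^2d$, no algorithm achieves it reliably from $(1-\epsilon)N^*$ samples.*

**Theorem 2.** *(Informal for $[-1,1]$) The same holds with $N^*=\pi d/(2\kappa J(\kappa))$ for Chebyshev nodes or Chebyshev-distributed points. It holds with $N^*=d^2/(2(1-2\rho)\ln C)$ for equally spaced or uniformly random points.*

Thus both sample bounds of [KKP17] drop by a factor $\Theta(\log C)$. In particular, when $\delta=d^{-c}$, the error $\delta^{0.99}$ of [GZ16] needs only $\Theta(d)$ samples on the circle, for any fixed $\rho<1/2$. Three cases of the formula in Theorem 1 are easy to read.

- As $\kappa\to0$, random points have $N^*\sim\pi d\ln d\big/\big((1-2\sqrt{\rho(1-\rho)})\ln C\big)$.
- At $C=d$, random points have $N^*=\pi d/(\ln2-H(\rho))$, where $H$ is the binary entropy in nats. For $\rho=0.1$ this is about $8.54d$.
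- As $\kappa\to\infty$, the formula tends to $2d/(1-2\rho)$. This is the number of points used by Welch–Berlekamp decoding [WB86] when $\delta=0$.

We do not improve on [KKP17] for bounded $C$. Also, the exponent of our running time depends on $\rho$, $\epsilon$ and the exponent in $C\le d^{O(1)}$.

*Related Work and Techniques:* Without outliers, Coppersmith and Rivlin [CR92] showed that a polynomial bounded at $N$ equally spaced points of an interval can reach $\exp(\Theta(d^2/N))$. Rakhmanov [Rak96], [Rak07] obtained sharp bounds of this kind by potential theory, and our use of Green functions follows that tradition. Lemma II.2 is a subordination argument in the spirit of classical symmetrization inequalities such as [Bae74]. Lemma II.8 adapts the classical construction of Faber polynomials. Iterative refinement, and lower bounds that exchange two explanations of the data, both appear in [KKP17]. The reduction from the interval to the circle is the one in [GZ16].

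## II. Fitting a Fourier polynomial from the fewest samples

Fix $\rho\in(0,1/2)$, $c\ge1$ and $\epsilon\in(0,1)$. Let $C=C(d)\to\infty$ with $C\le d^c$, and write $n=\ln C$. Implied constants may depend on $\rho,c,\epsilon$, and $d$ is always large.

Extend $b$ by zero beyond $v_0$, and let $I(v)=\int_0^vb$. This function is bounded, nondecreasing and concave, with $I'(0)=1-2\rho$. Let $\sigma=-1$ for an outlier and $\sigma=+1$ for an inlier. For $0\le v\le v_0$,

$$\mathbb E\,e^{-v\sigma}=\frac{\cosh(v_0-v)}{\cosh v_0}=e^{-I_{\rm reg}(v)}=1-I_{\rm rand}(v). \tag{2}$$

The function $J$ is decreasing, and $J(\kappa)=\Theta(1)$ for $0<\kappa\le c$.

### A. Classical tools from approximation and potential theory

Let $\theta_j=2\pi j/(8d)$ for $0\le j<8d$. We call these points *centers*. Bernstein's inequalities imply that a trigonometric polynomial $f$ of degree at most $d$ satisfies

$$|f(z)|\le\|f\|_\infty e^{d|\operatorname{Im}z|},\qquad \|f\|_\infty\le2\max_j|f(\theta_j)|. \tag{3}$$

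We also use Remez's inequality: if an algebraic polynomial of degree $k$ is bounded by 1 on a fraction $\mu$ of an interval, it is bounded by $(4/\mu)^k$ on the whole interval. See [BE95] for these facts.

We say that an entire function $g$ has *type $n$* if $|g(z)|e^{-n|\operatorname{Im}z|}$ is bounded.

A *gap set* $U\subset\mathbb R$ is a finite union of bounded open intervals with disjoint closures, such that $0\in U$. Let $G_U(z,w)$ be the Green function of the domain $\mathbb C\setminus(\mathbb R\setminus U)$. It is positive and symmetric. As a function of $z$ it is harmonic apart from a pole $-\ln|z-w|$, and it extends continuously by zero to $\mathbb R\setminus U$ and $\infty$. Write

$$G_U(z)=G_U(z,0),\qquad r_U=\frac1\pi\int_{\mathbb R}G_U(x)\,dx.$$

The set $E=\{-1/x:x\in\mathbb R\setminus U\}\cup\{0\}$ is a finite union of compact intervals, with 0 in its interior. Its equilibrium measure $\omega$ is an atomless probability measure with support $E$, and

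$$G_U(z)=\int\ln|{-1/z}-u|\,d\omega(u)+\text{const}. \tag{4}$$

See [Ran95] for these facts. As a function of $-1/x$, the right side of (4) is concave on each component of $\mathbb R\setminus E$. Hence $G_U$ is piecewise monotone on $\mathbb R$.

Let $\gamma(x)=\operatorname{arccosh}(1/|x|)$ for $|x|<1$, and $\gamma(x)=0$ otherwise. For $U=(-r,r)$ we have $G_U(x)=\gamma(x/r)$ and $r_U=r$.

**Lemma II.1** (Jensen's inequality). *Let $g$ have type $n$, with $|g|\le1$ on $\mathbb R\setminus U$. If $\zeta_1,\dots,\zeta_k$ are distinct zeros of $g$, then*

$$\ln|g(z)|\le n\Big(|\operatorname{Im}z|+\frac1\pi\int_UG_U(z,x)\,dx\Big)-\sum_iG_U(z,\zeta_i).$$

*In particular, $\ln|g(0)|\le nr_U-\sum_iG_U(\zeta_i)$.*

*Proof.* The expression in parentheses is harmonic in the domain, because the Laplacians of its two terms are $+2$ and $-2$ times length measure on $U$. So the left side minus the right side is subharmonic there. It is bounded above, and its upper limit is at most 0 at every finite boundary point. The extended maximum principle, which permits one exceptional boundary point [Ran95], finishes the proof. ∎

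### B. Outline of the idea

Suppose two polynomials both explain the data near a center, which we move to 0. Their difference $g$ is small at every sample that both explanations call an inlier. In a region $U$ where $g$ is otherwise large, almost every such sample $x$ forces a nearby zero of $g$. By Lemma II.1, this zero lowers our bound on $\ln|g(0)|$ by about $G_U(x)$.

This suggests a weighted vote. We accept an explanation only if its inliers outweigh its outliers by a suitable margin, with weights $G_U$ capped at a level $T$. We do not know $U$, so we test all sets in a finite family. The key inequality says that a single interval is the hardest test to pass. The Chernoff bound for that test produces the integral (1).

Each vote involves only $O(\log d)$ samples, so we can try all local explanations in polynomial time. For the lower bound, we show that the Chernoff bound and Jensen's inequality are both essentially tight for an interval.

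### C. The extremal gap set

**Lemma II.2.** *For every gap set $U$ and every $t>0$,*

$$\int\min(G_U(x),t)\,dx\ \ge\ 2r_U\arctan(\sinh t)=\int\min(\gamma(x/r_U),t)\,dx.$$

*Proof.* Write $G=G_U$ and $r=r_U$. The equality holds because $\{x:\gamma(x/r)>v\}$ has length $2r/\cosh v$.

On the upper half-plane define $\Theta(z)=\int\operatorname{Log}(-1/z-u)\,d\omega(u)+\text{const}$, with the constant from (4). Then $\operatorname{Re}\Theta=G>0$ and $0<\operatorname{Im}\Theta<\pi$. Hence $F=\cosh\Theta$ maps the upper half-plane into itself.

Let $g_0=\operatorname{Re}\operatorname{arccosh}$, so that $g_0\circ F=G$. On the real line, $g_0(u)>v$ exactly when $|u|>\cosh v$. Let $\psi$ be the Poisson integral of the boundary values of $\min(g_0,t)$. Since $\min(g_0,t)$ is bounded and superharmonic, it dominates $\psi$. So $\psi\circ F$ is a bounded harmonic function lying below $\min(G,t)$. It therefore lies below the Poisson integral of $\min(G,t)$, which gives

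$$\pi y\,\psi(F(iy))\le\int\min(G,t)\,dx\qquad(y>0). \tag{5}$$

Now let $y\to\infty$. Then $G(iy)\to0$ and $\operatorname{Im}\Theta(iy)\to\beta:=\pi\omega((0,\infty))\in(0,\pi)$. Thus $F(iy)\to\cos\beta$ and $\operatorname{Im}F(iy)\sim G(iy)\sin\beta$. The positive harmonic function $G$ dominates the Poisson integral of its boundary values, so $\liminf yG(iy)\ge r$. By Fatou's lemma, the lower limit of the left side of (5) is at least

$$r\int_0^t\!\int_{|u|>\cosh v}\frac{\sin\beta}{(u-\cos\beta)^2}\,du\,dv
=r\int_0^t\frac{2\sin\beta\cosh v}{\sinh^2v+\sin^2\beta}\,dv
=2r\arctan\frac{\sinh t}{\sin\beta}.$$

This is at least $2r\arctan(\sinh t)$. ∎

**Corollary II.3.** *For every gap set $U$, all $\kappa,T>0$ and every $x_0\in\mathbb R$,*

$$\int I(G_U/\kappa)\,dx\ge2r_UJ(\kappa), \tag{6}$$

$$\int|x-x_0|\min(G_U,T)\,dx\ge r_U^2\tanh T. \tag{7}$$

*Both are equalities when $U=(-r,r)$ and $x_0=0$.*

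*Proof.* Put $r=r_U$. We have $I(v)=\int_0^{v_0}\min(v,t)(-b'(t))\,dt$ with $-b'\ge0$. So Lemma II.2 bounds the left side of (6) from below by

$$\int I(\gamma(x/r)/\kappa)\,dx=\int_0^{v_0}b(v)\frac{2r}{\cosh(\kappa v)}\,dv=2rJ(\kappa).$$

For (7), take $0<u<r$ and $t=\min(T,\gamma(u/r))$. Lemma II.2 gives

$$\int_{|x-x_0|>u}\min(G_U,T)\ \ge\int\min(G_U,t)-2ut\ \ge\int_{|x|>u}\min(\gamma(x/r),T).$$

Integrate over $u$. The right side becomes $\int|x|\min(\gamma(x/r),T)\,dx=\int_0^Tr^2\cosh^{-2}v\,dv=r^2\tanh T$. ∎

We next replace the zeros in Lemma II.1 by points where $g$ is merely small. Cut $[-A,A]$ into closed *cells* of length $h$, where $A/h$ is an integer. Let $\mathcal U$ be the finite family of gap sets that are interiors of unions of cells.

**Lemma II.4.** *Given $A\ge1$ and $s,\eta\in(0,1)$, there is an $h>0$ such that the following holds for all large $n$ and $m$. Let $Z\subset[-A,A]$ have pairwise distances at least $s/m$. Let $g$ have type $n$, with $|g|\le1$ on $Z$ and on $\mathbb R\setminus(-A,A)$. Then either $\ln|g(0)|\le\eta n$, or some $U\in\mathcal U$ satisfies, for every $T>0$,*

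$$\ln|g(0)|\le nr_U-\sum_{z\in Z}\min(G_U(z),T)+\eta n+3\eta Tm.$$

*Proof.* Lemma II.1 for the set $(-A,A)$ gives $|g|\le e^{Bn}$ on the strip $|\operatorname{Im}z|\le1$, for some $B=B(A)\ge1$.

The open discs of radius $s/(2m)$ around the points of $Z$ are disjoint. Call $z\in Z$ *matched* if its disc contains a zero of $g$. If $z$ is unmatched, then $Bn-\ln|g|$ is nonnegative and harmonic in its disc, and is at least $Bn$ at $z$. Harnack's inequality then gives $|g|\le e^{\eta n/2}$ within distance $\eta s/(8Bm)$ of $z$.

Suppose a cell contains at least $\eta hm/(2A)$ unmatched points. Then $|g|\le e^{\eta n/2}$ on a fraction $\mu=\eta^2s/(16AB)$ of the cell. Note that $\mu$ does not depend on $h$. Choose $\lambda>0$ with $(4/\mu)^\lambda\le e^{\eta/4}$, and then choose $h\le e^{-B/\lambda}$. By Cauchy's estimates, the Taylor polynomial of $g$ of degree $\lfloor\lambda n\rfloor$ at the midpoint of the cell has error at most $e^{Bn}h^{\lambda n}\le1$ on the cell. Remez's inequality now gives, throughout the cell,

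$$|g|\le e^{\eta n/4}(e^{\eta n/2}+1)+1\le e^{\eta n}.$$

Let $U$ be the interior of the union of the cells on which $\max|g|>e^{\eta n}$. We have shown that $U$ contains at most $\eta m$ unmatched points. Also $|g|\le e^{\eta n}$ on $\mathbb R\setminus U$, so we are done if $0\notin U$. Otherwise $U\in\mathcal U$, and Lemma II.1 gives

$$\ln|g(0)|\le\eta n+nr_U-\sum_{z\text{ matched}}G_U(\zeta_z),$$

where $\zeta_z$ is a zero in the disc around $z$.

By separation, a small enough fixed neighborhood of the cell endpoints contains at most $\eta m$ points of $Z$. For all other matched $z\in U$, continuity and positivity give $G_U(\zeta_z)\ge(1-o(1))G_U(z)$, uniformly over the finite family $\mathcal U$. Hence $G_U(\zeta_z)\ge\min(G_U(z),T)-o(1)T$. The at most $2\eta m$ excluded points of $Z\cap U$ each have weight at most $T$, and points outside $U$ have weight 0. Since $|Z|=O(m)$, the total loss is at most $3\eta Tm$. ∎

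### D. Conditions on the data

We first analyze the algorithm under deterministic conditions. Set

$$\xi=\frac{\epsilon}{100},\quad d'=(1+\xi)d,\quad A=\lceil7/\xi\rceil,\quad K=\max\{v_0,\operatorname{artanh}(1-\xi)\},\quad\eta=\frac{\xi}{1+4K}.$$

A small constant $s$ will come from Lemma II.6. It determines $h$ and $\mathcal U$ through Lemma II.4.

Near the center $\theta_j$ we use the coordinate $x=d'(\theta-\theta_j)/n$, and call $|x|\le A$ the *window* of $\theta_j$. Each window is assigned a subset $X$ of its samples, a size parameter $m$, and a cap $T$. These satisfy $n/c\le m=O(\ln d)$ and $Tm\le Kn$.

A *labeling* gives each sample in $X$ a sign $\sigma_i$, where $+1$ means inlier. It is *plausible* if

$$S_U:=\sum_{i\in X}\sigma_i\min(G_U(x_i),T)\ \ge\ n(r_U-1+3\xi)\qquad\text{for all }U\in\mathcal U. \tag{8}$$

We require two conditions in every window.

1. $|X|=O(m)$, and deleting at most $\eta m$ points of $X$ leaves pairwise distances at least $s/m$.
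2. The true labeling is plausible.

### E. The algorithm

**Weighted Vote Curve Fit Algorithm:**

Abort if some $X$ exceeds the size bound in Condition 1. Otherwise set $q=0$ and $M=1$, and repeat the following while $M>C\delta$.

1. For each center $\theta_j$, go through the plausible labelings of its window. For each labeling, use a linear program to seek a trigonometric polynomial $f$ of degree at most $d$ such that $|f-q|\le M$ at all centers, and $|f(a_i)-y_i|\le\delta$ whenever $\sigma_i=+1$. Let $f_j$ be the first solution found.
2. Put $\tau=\max(2\delta,4M/C^2)$. By linear programming, replace $q$ with a trigonometric polynomial of degree at most $d$ satisfying $|q(\theta_j)-f_j(\theta_j)|\le C^{1-\xi}\tau$ for all $j$.
3. Replace $M$ with $\max(C\delta,M/2)$.

Output $q$. If a step finds no solution, report failure.

The test (8) need not be exact. It involves finitely many fixed functions $G_U$. Away from a small neighborhood of the cell endpoints, we can replace them with fixed rational step functions of small relative error. Under Condition 1, this computes each $S_U$ to within $\xi n/2$. So we can accept every plausible labeling while ensuring that every accepted labeling has

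$$S_U\ge n(r_U-1+2\xi)\qquad\text{for all }U\in\mathcal U. \tag{9}$$

### F. Analysis

**Lemma II.5.** *Under Conditions 1 and 2, the algorithm outputs $q$ with $\|p-q\|_\infty\le C\delta$, in time polynomial in $d$ and $\log(1/\delta)$.*

*Proof.* We show that each round preserves $\|p-q\|_\infty\le M$. Step 1 finds a solution, since $p$ is feasible for the true labeling. By (3), $\|f_j-p\|_\infty\le4M$. Define

$$g(x)=\frac1\tau\,(f_j-p)\Big(\theta_j+\frac{nx}{d'}\Big)\cdot\Big(\frac{\sin(ex/A)}{ex/A}\Big)^{\lceil2n\rceil}.$$

This function has type $n$, because $n/(1+\xi)+e\lceil2n\rceil/A\le n$. For real $|x|\ge A$ the last factor is at most $C^{-2}$ in absolute value, so $|g|\le1$ there. Also $|g|\le1$ at each sample labeled $+1$ by both the true labeling $\sigma$ and the labeling $\sigma'$ that produced $f_j$.

Let $Z$ consist of these samples, less those deleted in Condition 1. The indicator of $\sigma_i=\sigma_i'=1$ is at least $(\sigma_i+\sigma_i')/2$. Thus (9) gives, for every $U\in\mathcal U$,

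$$\sum_{z\in Z}\min(G_U(z),T)\ge n(r_U-1+2\xi)-\eta Tm.$$

By Lemma II.4,

$$\ln|g(0)|\le(1-2\xi)n+\eta n+4\eta Tm\le(1-\xi)n.$$

That is, $|f_j(\theta_j)-p(\theta_j)|\le C^{1-\xi}\tau$. So $p$ is feasible in Step 2. By (3), and because $C\to\infty$, the new $q$ satisfies

$$\|p-q\|_\infty\le4C^{1-\xi}\tau\le\max(C\delta,M/2).$$

There are $O(\log(1/\delta))$ rounds, and each window has $2^{O(m)}=d^{O(1)}$ labelings. The last inequality has slack tending to infinity, so the linear constraints may be relaxed by constant factors. It therefore suffices to write them with $O(\log(d/\delta))$ bits of precision. ∎

### G. Random outliers

Call $X$ *regular of density $mD$* if its points are $\Omega(1/m)$ apart and each subinterval of length $\ell$ contains $mD\ell\pm O(1)$ of them. Such a set meets Condition 1 for small $s$.

Call $X$ *random of density $mD$* if it consists of the members of an i.i.d. sequence that land in the window, and each subinterval of length $\ell$ contains $mD\ell$ of them in expectation. The next lemma, proved in the appendix, handles Condition 1 in this case.

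**Lemma II.6.** *Suppose i.i.d. points have expected density $O(m)$ throughout a window. There is a constant $s>0$ such that Condition 1 holds, even with $\eta/3$ in place of $\eta$, with probability at least $1-2e^{-3m}$.*

**Lemma II.7.** *Let $\kappa=n/m$. Let $X$ be regular or random of density $mD$, where $D=O(1)$ and $2DJ(\kappa)\ge1+10\xi$. Set $\kappa'=(1-4\xi)\kappa$ and $T=\kappa'v_0$. Then $Tm\le Kn$, and both conditions hold in this window with probability $1-o(e^{-m})$.*

*Proof.* We have $Tm\le v_0n\le Kn$, so only Condition 2 remains. Fix $U\in\mathcal U$. All the numbers $\min(G_U,T)/\kappa'$ lie in $[0,v_0]$. By (2) and independence,

$$\mathbb E\,e^{-S_U/\kappa'}\le\exp\Big(-mD\int I(G_U/\kappa')\,dx+O(1)\Big).$$

In the random case this uses $1-u\le e^{-u}$. In the regular case we have replaced a sum with an integral. The error is $O(1)$, because $I$ is bounded and monotone and $G_U$ is piecewise monotone.

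By (6) and $J(\kappa')\ge J(\kappa)$, the exponent is at most $-(1+10\xi)mr_U+O(1)$. Also $n/\kappa'=m/(1-4\xi)\le(1+10\xi)m$. Markov's inequality gives

$$\Pr[S_U<n(r_U-1+3\xi)]\le O(1)\exp\Big(-\frac{1-3\xi}{1-4\xi}\,m\Big)=o(e^{-m}).$$

A union bound over the $O(1)$ sets in $\mathcal U$ completes the proof. ∎

### H. A matching lower bound

In this subsection the local coordinate around a point $\theta_*$ is $x=d(\theta-\theta_*)/n$. We begin with a converse to Jensen's inequality.

**Lemma II.8.** *Let $r=\Theta(1)$, and let $Z$ be a finite multiset in $(-r,r)\setminus\{0\}$. There is a real trigonometric polynomial $g$ of degree at most $d$ such that $|g|=O(n^2)$ on $Z$, $|g|=O(n^2/x^2)$ for $r\le|x|\le\pi d/n$, and*

$$g(\theta_*)\ge\Omega(1)\exp\Big(nr-\sum_{z\in Z}\gamma(z/r)\Big)-O(n^2).$$

*Proof.* Let $R=\mathbb R\setminus(-r,r)$. For $z\in Z$, let $B_z$ map $\mathbb C\setminus R$ conformally onto the unit disc, with $B_z(z)=0$. Then $|B_z(0)|=e^{-\gamma(z/r)}$. On $\mathbb C\setminus R$, using the principal square root, define

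$$F(w)=\frac{\exp\big((n-2)\sqrt{r^2-w^2}\big)}{\big(r+\sqrt{r^2-w^2}\big)^2}\prod_{z\in Z}B_z(w).$$

The real part of the square root lies between 0 and $r+|\operatorname{Im}w|$. Within distance $3/n^2$ of $R$ it is $O(1/n)$, so there $|F(w)|=O(1/(1+|w|^2))$.

For $0<t\le3/n^2$, let $V_t=\{w:\operatorname{dist}(w,R)>t\}$. For $w\notin\partial V_t$ put

$$F_0(w)=F(w)\mathbf 1_{V_t}(w)-\frac1{2\pi i}\int_{\partial V_t}\frac{F(u)}{u-w}\,du.$$

By Cauchy's formula, different values of $t$ give the same value wherever both are defined. So $F_0$ is entire. If $\operatorname{dist}(w,R)\ge2/n^2$, the choice $t=1/n^2$ gives $F_0(w)=F(w)+O(n^2)$. Otherwise the choice $t=3/n^2$ gives $F_0(w)=O(n^2)$. Thus $F_0$ has type $n-2$, is $O(n^2)$ on $Z\cup R$, and satisfies $F_0(0)=F(0)+O(n^2)$.

The function $F_0(x)(\sin x/x)^2$ is integrable and has type $n$. By the Paley–Wiener theorem, its periodization with period $2\pi d/n$ is a trigonometric polynomial in $\theta$ of degree at most $d$. On $|x|\le\pi d/n$, the translated copies contribute only $O(n^2(n/d)^2)$. Finally, multiply by a unimodular constant to make the value at $\theta_*$ nonnegative, and take the real part. ∎

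Next we construct a second explanation of the data. Partition the domain into fixed cells, and let $\mathcal O$ be the set of outliers. Choose $\mathcal O'$ cell by cell, uniformly among the sets of samples that have the same size as $\mathcal O$ in that cell and overlap it as little as possible. Given the locations and these sizes, the pair $(\mathcal O,\mathcal O')$ is exchangeable.

Let $Z$ be the set of samples outside $\mathcal O\cup\mathcal O'$. In a cell with sign sum $Y=\sum\sigma_i$, the set $Z$ has exactly $\max(Y,0)$ points.

**Lemma II.9.** *Let $C\delta\le1/\ln^2d$. Suppose that with probability $1-o(1)$ there is a polynomial $g$ of degree at most $d$, determined by the locations, the cell counts and $Z$, such that*

$$\|g\|_\infty=3C\delta,\qquad|g|\le\delta\text{ on }Z,\qquad\int_{\mathbb T}g^2=O(C^2\delta^2n/d). \tag{10}$$

*Then every algorithm has success probability at most $1/2+o(1)$ for some $p$ and some adversary. This also holds when $p$ and $g$ are both restricted to be even.*

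*Proof.* Give $p$ independent centered Gaussian coefficients of variance $1/(d\ln^2d)$, using only cosines in the even case. By (3) and a union bound over the centers, $\|p\|_\infty\le1/2$ with probability $1-o(1)$. Let $p'=p\pm g$ with a uniformly random sign. The adversary reports the values of $p$ on $\mathcal O'\setminus\mathcal O$, of $p'$ on $\mathcal O\setminus\mathcal O'$, and of $(p+p')/2$ elsewhere. Outside an event of probability $o(1)$, these data are legal for $(p,\mathcal O)$.

Shifting the law of $p$ by $g$ changes it in total variation by $O(\sqrt n\,C\delta\ln d)=o(1)$. So exchanging $(p,\mathcal O)$ with $(p',\mathcal O')$ changes the joint law by $o(1)$, and it leaves the data unchanged. The output is therefore within $C\delta$ of $p$ and within $C\delta$ of $p'$ with probabilities that differ by $o(1)$. These two events are disjoint, since $\|p-p'\|_\infty=3C\delta$. Averaging over $p$ gives the claim. ∎

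We can now prove the theorem for the circle.

**Theorem 1.** *Fix $\rho\in(0,1/2)$, $c\ge1$ and $\epsilon\in(0,1)$. Let $d\to\infty$ and $C\to\infty$ with $C\le d^c$, and let $0<\delta<1$. Let the $N$ points be equally spaced, or independent and uniform, on $\mathbb T$. Put $\kappa=\ln C/\ln d$ and $N^*=\pi d/(\kappa J(\kappa))$, using $b_{\rm reg}$ or $b_{\rm rand}$ respectively.*

1. *If $N\ge(1+\epsilon)N^*$, an algorithm running in time $\operatorname{poly}(N,\log(1/\delta))$ outputs, with probability $1-o(1)$, a polynomial $q$ of degree at most $d$ with $\|p-q\|_\infty\le C\delta$.*
2. *If $N\le(1-\epsilon)N^*$ and $C\delta\le1/\ln^2d$, then for every algorithm there are a polynomial $p$ and an adversary for which this error bound holds with probability at most $1/2+o(1)$.*

*Proof.* Take $m=\ln d$ throughout.

*Part 1.* Keep $N_0=\lceil(1+\epsilon)N^*\rceil$ samples. For random points keep the first $N_0$. For equally spaced points, numbered from 0, keep those with indices $\lfloor iN/N_0\rfloor$. Every window is then random or regular of density $mD$, with $D=N_0\kappa/(2\pi d')=O(1)$. Moreover,

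$$2DJ(\kappa)\ge\frac{1+\epsilon}{1+\xi}\ge1+10\xi.$$

By Lemma II.7, the conditions hold in all $8d$ windows with probability $1-o(1)$. Now apply Lemma II.5.

*Part 2.* An algorithm can ignore extra samples, so we may add some. Put $\epsilon_1=\epsilon/2$ and $N_1=(1-\epsilon_1)N^*$. In the random case, use a Poisson number of samples with mean $N_1$, which exceeds $N$ with probability $1-o(1)$. In the equally spaced case, add a second grid to bring the total to $\lfloor N_1\rfloor$. Disjoint arcs are now independent. The density in the coordinate $x$ is $mD$, where $2DJ(\kappa)=1-\epsilon_1$.

Let $L(v)=I(v)-vb(v)$. This function is bounded, nondecreasing, and positive for $v>0$. For $r>0$, put $v(x)=\gamma(x/r)/\kappa$ and

$$P=D\int L(v(x))\,dx,\qquad Q=D\int v(x)\,b(v(x))\,dx.$$

The equality case of (6) gives $P+Q=(1-\epsilon_1)r$. The quantity $P$ is proportional to $r$, with ratio $\Theta(1)$ because $\kappa\le c$. Choose $r=\Theta(1)$ so that $P=1-\epsilon_1/3$. Since $r\ge P$,

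$$r-Q=P+\epsilon_1r\ge(1+\epsilon_1)P\ge1+\epsilon_1/3. \tag{11}$$

Place $\Theta(d/n)$ disjoint windows of the form $|x|<r$ inside the arc $[\pi/4,3\pi/4]$. Cut each into a large constant number of cells of length $h$, and treat the rest of the domain as one more cell. Let $v_k$ be the supremum of $v(x)$ on cell $k$ of a window, and let $Y_k$ be that cell's sign sum. When $v_k=\infty$, read $b(v_k)$ and $v_kb(v_k)$ as 0. Call the window *weak* if $Y_k\le mhD\,b(v_k)$ for all its cells.

We bound the probability of this event by exponential tilting. Put $u=\min(v_k,v_0)$. By (2), $\mathbb E\,e^{-uY_k}=\exp(-mhD\,I(u)+O(1))$. Under the law tilted by $e^{-uY_k}$, the variable $Y_k$ has mean $mhD\,b(u)+O(1)$ and variance $\Theta(m)$. By the central limit theorem, it then lies at most $\sqrt m$ below $mhD\,b(u)$, and not above it, with probability $\Omega(1)$. Undoing the tilt gives

$$\Pr[Y_k\le mhD\,b(v_k)]\ge\exp\big(-mhD\,L(v_k)-O(\sqrt m)\big).$$

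The integrands defining $P$ and $Q$ have total variation $O(1)$, uniformly in $\kappa$. Their Riemann sums therefore have error $O(h)$. So a window is weak with probability at least $d^{-P-O(h)-o(1)}$. There are $d^{1-o(1)}$ independent windows, and $P=1-\epsilon_1/3$. For small $h$, some window is thus weak with probability $1-o(1)$.

Take the first weak window. The points of $Z$ in it satisfy

$$\sum_z\gamma(z/r)\le\sum_kmhD\,b(v_k)\,\kappa v_k=n(Q+O(h)).$$

Apply Lemma II.8 to these points. By (11), for small $h$ the resulting polynomial has norm at least $C^{1+\epsilon_1/4}$. It is $O(n^2)=C^{o(1)}$ on all of $Z$, and $O(n^2/x^2)$ outside the window. Rescaled to have norm $3C\delta$, it satisfies (10). Lemma II.9 completes the proof. ∎

## III. Sharp thresholds over $[-1,1]$

For an algebraic polynomial $p$, the function $p(\cos\theta)$ is an even trigonometric polynomial of the same degree. We turn a sample at $t\in[-1,1]$ into two samples at $\pm\arccos t$ and run the algorithm of Section II. We output the even part of the result, written as a polynomial in $\cos\theta$. Taking the even part does not increase the error.

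Near $\theta=0$ and $\theta=\pi$, a window can contain both a sample and its mirror image, and these are not independent. For uniform sampling, the density also vanishes at these two points. The proof treats such windows separately.

**Theorem 2.** *Under the hypotheses on $\rho,c,\epsilon,C,\delta$ in Theorem 1, both of its conclusions hold for algebraic polynomials on $[-1,1]$, with the following thresholds.*

1. *For the Chebyshev nodes $\cos\frac{(2i-1)\pi}{2N}$, or independent Chebyshev-distributed points, $N^*=\pi d/(2\kappa J(\kappa))$, using $b_{\rm reg}$ or $b_{\rm rand}$ respectively.*
2. *For the equally spaced points $-1+\frac{2i-1}{N}$, or independent uniform points, $N^*=d^2/(2(1-2\rho)\ln C)$.*

*Proof.* For the upper bounds, first reduce to $N_0=\lceil(1+\epsilon)N^*\rceil$ samples as before. In a window containing 0 or $\pi$, we obtain Condition 1 by separating the original points first. We then delete the mirror images of the deleted points, and $O(1)$ further points next to the endpoint. The factor $1/3$ in Lemma II.6 leaves room for this.

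*Upper bound in case 1.* The mirrored samples have the same density as in Theorem 1, so we use the same $m$ and $T$. Lemma II.7 covers all windows except the $O(n)$ that contain 0 or $\pi$. In those, the inequality $I(v)\le(1-2\rho)\min(v,v_0)$ and (6) give

$$\mathbb E\,S_U\ge\kappa'mD\int I(G_U/\kappa')\,dx-O(1)\ge nr_U-O(1).$$

Group each sample with its mirror image. Then $S_U$ is a sum of independent terms bounded by $2T=O(n/m)$, with total variance $O(n^2/m)$. By Bernstein's concentration inequality, (8) fails with probability $e^{-\Omega(m)}$. The total over these $O(n)$ windows is $o(1)$.

*Upper bound in case 2.* The angular density of the samples is $N_0|\sin\theta|/2$. Consider a center $j$ grid steps from the nearer of 0 and $\pi$, and let $A_1$ be a large constant.

Suppose first that $j\ge A_1n$. In the coordinate $x$, the density throughout the window is $\Omega(j)$. Take $m=n+2\ln j$ and $D=1/J(1)$. For large $A_1$, the available density is at least $4mD$, and we thin it to $mD$ as follows. For random points we use rejection sampling. For equally spaced points we keep the sample nearest to each point of a grid of spacing $1/(mD)$. Since $n/m\le1$, Lemma II.7 applies. The failure probabilities sum to $O(\sum_je^{-n}j^{-2})=o(1)$.

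Now suppose that $j<A_1n$. Keep all samples in the window, and take $m=n$ and $T=\operatorname{artanh}(1-\xi)$. If the endpoint has coordinate $x_0$, the density is $(1+o(1))\,n\alpha|x-x_0|$, where $\alpha=N_0n/(2d'^2)$. This density is $O(n)$, so Condition 1 follows from Lemma II.6 for random points and from the spacing for equally spaced points. Our choice of $N_0$ gives

$$\beta:=(1-2\rho)\alpha\tanh T\ge\frac{(1+\epsilon)(1-\xi)}{4(1+\xi)^2}\ge\frac1{4(1-4\xi)}.$$

By (7) and the inequality $\beta r^2\ge r-1/(4\beta)$,

$$\mathbb E\,S_U\ge n\beta r_U^2-o(n)\ge n(r_U-1+4\xi)-o(n).$$

Bernstein's concentration inequality shows that (8) fails with probability $e^{-\Omega(n)}$. There are only $O(n)$ such windows. Lemma II.5 now proves both upper bounds.

For the lower bounds, enlarge the sample to $N_1=(1-\epsilon_1)N^*$ as in Theorem 1. We use a Poisson sample size for random points, and add a second design of the same kind for deterministic points. The coupling that defines $Z$ is performed on the original samples, in $[0,\pi]$.

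*Lower bound in case 1.* The density on $[\pi/4,3\pi/4]$ is the same as in Theorem 1, so that proof produces a polynomial $g$. Before rescaling, replace it with $g(\theta)+g(-\theta)$. The added term is $o(1)$ on $[0,\pi]$, so (10) still holds after rescaling. Apply the even case of Lemma II.9.

*Lower bound in case 2.* Use a single window $|x|<2$ around $\theta_*=0$, cut into cells of small constant length $h$. The mirrored samples have density $(1+o(1))\,n\alpha|x|$, where now $(1-2\rho)\alpha=(1-\epsilon_1)/4$. By the law of large numbers, with probability $1-o(1)$ each cell contains $(1-2\rho)n\alpha\int_{\rm cell}|x|\,dx+o(n)$ points of the mirrored set $Z$.

The function $\gamma$ is unbounded on the two cells touching 0, so there we sum $\gamma(x/2)$ over all samples. With probability $1-o(1)$, this sum is $O(nh^2\ln(1/h))+o(n)$. For random points this follows from Chebyshev's inequality. For equally spaced points it follows by comparison with an integral, since the nearest sample has $|x|=\Omega(n^{-1/2})$.

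Since $\int|x|\gamma(x/2)\,dx=4$, for small $h$ the points of $Z$ in the window satisfy

$$\sum_z\gamma(z/2)\le(1-\epsilon_1/2)\,n.$$

Lemma II.8 with $r=2$ gives a polynomial whose value at 0 is $\Omega(C^{1+\epsilon_1/2})$. The mirrored set $Z$ is symmetric, so the even part of this polynomial obeys the same bounds. Rescale it and apply Lemma II.9. ∎

## Appendix

*Proof of Lemma II.6.* Suppose there are $N$ i.i.d. points, each with probability density at most $K_1m/N$ on the window. By a Chernoff bound, for a large constant $K_2$ the window receives at most $K_2m$ points, except with probability $e^{-3m}$.

Reveal the points one at a time, and stop if this count is exceeded. Call a point in the window *crowded* if it lies within $s/m$ of an earlier point in the window. Given the past, the next point is crowded with probability at most $2K_1K_2sm/N$. So the number of crowded points is dominated by a binomial variable with mean $2K_1K_2sm$. It reaches $\eta m/3$ with probability at most

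$$(6eK_1K_2s/\eta)^{\eta m/3},$$

which is at most $e^{-3m}$ for small $s$. Deleting the crowded points leaves the required separation. ∎
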